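# Asymptotic optimality of Whittle's index policy for heterogeneous TCP flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flows that share a buffer under additive-increase/multiplicative-decrease (AIMD) congestion control form a restless bandit problem with impulse control. Whittle's index policy prescribes which flow to cut when the buffer is full. The purpose of the index is to compare flows with different parameters, yet its asymptotic optimality has been established only for identical deterministic flows.

Our main result concerns the Markovian model of Ayesta, Gupta and Verloop, with $K$ flows that may all be different and with windows of order $1/h$ packets. We prove that the optimality gap per flow is $O(h^c)$, for some $c>0$, whenever $K\ge h^{-3/2}$. No global attractor is assumed. For deterministic flows the corresponding statement is false, and we find the exact boundary: the worst-case gap vanishes if and only if the entropy of the partition of the flows into classes is $o(\log K)$.

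**Keywords:** Restless bandits, Whittle index, impulse control, congestion control, asymptotic optimality.

## 1 Introduction

In a restless bandit problem, a controller shares a resource among projects whose states all keep evolving. Whittle (1988) proposed to impose the resource constraint only on average and to price the resource. Each state of each project then has a critical price, its index, and projects are given priority according to their indices. Whittle conjectured that this policy is asymptotically optimal for large populations. Weber and Weiss (1990) showed that the conjecture can fail, and that it holds if the mean-field dynamics have a global attractor. That hypothesis is usually checked numerically.

Ayesta, Gupta and Verloop (2019) extended the computation of the index to bandits with infinite transition rates and state-dependent resource use. Their leading example is a router shared by TCP flows. Windows grow by Poisson increments, and when the buffer is full the flow with the smallest index is cut instantaneously by a fixed factor. They give no performance guarantee. The classical theory does not supply one, since here the constraint restricts the states and the control acts by jumps.

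In this paper we prove three results for this problem, with weighted $\alpha$-fair rewards.

1. With Poisson increments, the index policy is asymptotically optimal for many flows and large windows. This holds for arbitrarily heterogeneous flows, from every initial state, and with a polynomial rate (Theorem 4.1).
2. With or without randomness, it is asymptotically optimal if the flows fall into few enough classes. For deterministic flows, $K^{o(1)}$ classes are allowed (Theorem 4.2).
3. Without randomness, the condition in the second result cannot be weakened. The policy can lock into a stable cycle that loses a constant per flow (Theorem 4.3).

The proofs rest on one observation. If the level at which flows are cut moves, the distance between neighbouring trajectories is stretched or compressed. The buffer constraint cancels this effect to first order, and the remainder is always a stretch. Distances cannot grow for ever, so the level must be nearly constant. The argument needs neighbouring trajectories, and these are supplied either by noise or by other flows of the same class.

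### 1.1 Related literature

Niño-Mora (2023) surveys restless bandits. Asymptotic optimality under a global attractor assumption is developed in Verloop (2016) and Gast, Gaujal and Yan (2020). Kriouile, Assaad and Maatouk (2021) dispense with that assumption in a particular age-of-information model. Hong et al. (2023, 2024) and Goldsztajn and Avrachenkov (2024) avoid it by designing other policies, and Zhang, Hong and Wang (2025) do so for fully heterogeneous arms. These works constrain the actions and have no impulses.

An index policy for TCP was proposed by Avrachenkov et al. (2013) in discrete time. They state in their Section 5 that they expect it to be asymptotically optimal. Avrachenkov, Borkar and Pattathil (2017) give numerical evidence for a related model.

The closest result is that of Avrachenkov, Piunovskiy and Zhang (2018). For deterministic flows they solve the relaxed problem and derive the index (2) below. They prove asymptotic optimality for *identical* flows, from every initial state under linear growth and from states near equilibrium under nonlinear growth. Their proof uses the fact that identical flows are eventually cut in a fixed cyclic order. No such order is available for heterogeneous or random flows.

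Several of our tools come from other subjects. Entropy estimates for growth equations are developed in Michel, Mischler and Perthame (2005). Telescoping an entropy over scales is in the spirit of the entropy decrement argument of Tao (2016). Measuring the bending of a graph by its excess length follows Jones (1990), and the recursion in Section 6.1 is a form of the hole-filling argument of Widman (1971). Stochastic matrices are a standard tool for AIMD, see Corless et al. (2016).

## 2 Model description

There are $K\ge2$ flows and a buffer of size $B$. Flow $k$ has window $X_k(t)>0$, increase rate $\lambda_k$ and decrease factor $\gamma_k$. At any moment the controller may *cut* a flow, whose window then jumps from $x$ to $S_k(x)$. We consider two models, indexed by the packet size $h$.

- **Packet model ($h>0$).** Windows lie in $\{h,2h,\dots\}$. They increase by $h$ at the points of independent Poisson processes of rates $\lambda_k/h$, and $S_k(x)=h\max\{\lfloor\gamma_kx/h\rfloor,1\}$.
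- **Fluid model ($h=0$).** Window $k$ increases at constant speed $\lambda_k$, and $S_k(x)=\gamma_kx$.

Flow $k$ earns reward at rate $U_k(X_k+h)$, where
$$U_k(x)=w_k\frac{x^{1-\alpha_k}-1}{1-\alpha_k}\qquad(U_k(x)=w_k\log x\ \text{ if }\alpha_k=1).$$
With windows and time measured in units of $h$, the packet model is that of Ayesta, Gupta and Verloop (2019, Section 6.1), up to an affine change of the reward. In addition we allow individual weights and fairness parameters.

A policy $\phi$ is *feasible* if it is non-anticipating, makes finitely many cuts in bounded time, and ensures that after the cuts made at any instant
$$\sum_{k}X_k\le B.\tag{1}$$
Its value is
$$V^\phi=\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_kU_k(X_k(s)+h)\,ds .$$

**Standing assumptions.** Fix $\Lambda\ge2$. The numbers $\lambda_k,w_k,\alpha_k$ and $B/K$ lie in $[1/\Lambda,\Lambda]$, and $\gamma_k\in[1/\Lambda,1-1/\Lambda]$. In the packet model, each $\gamma_k$ is a fraction with denominator at most $\Lambda$, such as $1/2$ or $7/8$, and $h\le h_0$ for a sufficiently small $h_0(\Lambda)$.

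The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change between occurrences. The same convention applies to $O(\cdot)$.

## 3 Lagrangian relaxation and Whittle's index policy

Replace (1) by a price $W>0$ per unit of window and of time. The problem then decomposes into one problem per flow, and each is solved by a threshold policy, which cuts the window when it reaches some value $\theta$. See Avrachenkov, Piunovskiy and Zhang (2018, Lemma 1) and Ayesta, Gupta and Verloop (2019, Proposition 1). We use this fact only to define the index.

In the fluid model, threshold $\theta$ earns on average
$$F_k(\theta,W)=\frac1{1-\gamma_k}\int_{\gamma_k}^1U_k(\theta y)\,dy-W\frac{1+\gamma_k}2\theta .$$
We have $\partial_\theta F_k=\frac{1+\gamma_k}2(W_k(\theta)-W)$, where
$$W_k(x)=x^{-\alpha_k}\,\frac{2w_k}{1-\gamma_k^2}\int_{\gamma_k}^1y^{1-\alpha_k}dy.\tag{2}$$
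This is Whittle's index in the fluid model.

In the packet model, threshold $\theta\in\{2h,3h,\dots\}$ earns $F^h_k(\theta,W)$, the average of $U_k(x+h)-Wx$ over $x\in\{S_k(\theta),\dots,\theta-h\}$. The mean window increases strictly with $\theta$. Hence the smallest maximizer $\theta_k^h(W)$ is non-increasing in $W$, and Whittle's index
$$W_k^h(x)=\inf\{W>0:\theta_k^h(W)\le x\}$$
is non-increasing in $x$. We work with this definition directly, because the closed form in Ayesta, Gupta and Verloop (2019, Lemma 6.1) treats the landing state as common to two consecutive thresholds.

**Definition 3.1 (Whittle's index policy).** A flow with the smallest index is cut whenever the total window reaches $B$ (fluid model), or whenever an arrival takes it above $B$ (packet model). Ties are broken by any non-anticipating rule. The value of this policy is $V^{WI}$.

Define $W^*$ and $\theta_k^*$ by $W_k(\theta_k^*)=W^*$ and $\sum_k\frac{1+\gamma_k}2\theta_k^*=B$. These numbers lie in $[c,C]$. Put
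$$g_k=F_k(\theta_k^*,W^*),\qquad V^{REL}=\sum_kg_k+W^*B .$$

**Lemma 3.2.** *(i) On each compact subset of $(0,\infty)$ we have $W_k^h(x)=W_k(x)(1+O(h))$ for small $h$, with constants depending only on that set and on $\Lambda$.*

*(ii) Every feasible policy satisfies $V^\phi\le V^{REL}+CKh$.*

The lemmas are proved in Appendix A.

## 4 Asymptotic optimality

For a given initial state, the optimality gap per flow is
$$\Delta=\frac1K\Big(\sup_\phi V^\phi-V^{WI}\Big).$$
Our main result places no restriction on the number of distinct flows.

**Theorem 4.1.** *In the packet model with $K\ge h^{-3/2}$, we have $\Delta\le Ch^c$ for every initial state.*

Say that two flows belong to the same *class* if they have the same parameters $(\lambda,\gamma,w,\alpha)$. If the class sizes are $K_1,\dots,K_J$, the *class entropy* is
$$H=\sum_{i=1}^J\frac{K_i}K\log\frac K{K_i}\le\log J .$$

**Theorem 4.2.** *Let $\rho=(1+H)/\log\min\{K,1/h\}$, with $1/0=\infty$. In both models, and for every initial state,*
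$$\Delta\le C\sqrt{\rho\log(2+1/\rho)} .$$

The next result shows that a condition on the classes is needed when there is no noise. Its flows differ only in their increase rates, so the index policy simply cuts the largest window.

**Theorem 4.3.** *Consider the fluid model with $\gamma_k=1/2$ and $U_k=\log$. For each $\delta\in(0,1/4]$ and all large $K$, there are rates $\lambda_k\in[1,2]$ and a buffer $B\in[K,2K]$ such that $H\le\delta\log K+\log3$, and $\Delta\ge c\delta^2$ on a non-empty open set of initial states.*

The proof is in Appendix C. The last two theorems give an exact criterion.

**Corollary 4.4.** *Let $H_K\ge0$ be any sequence. Consider the supremum of $\Delta$ over all fluid systems with $K$ flows and class entropy at most $H_K$, and over all initial states. It tends to zero if and only if $H_K=o(\log K)$.*

## 5 Stability of the cutting level

Call $\ell_k(x)=-\log W_k(x)$ the *level* of flow $k$, and let $\theta_k(\cdot)$ be the inverse function. By (2), $\theta_k'=\theta_k/\alpha_k$.

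We first explain the argument informally. Suppose flows are cut at level $p(t)$, so that the threshold of flow $k$ moves at speed $\lambda_kz$, where $z=\theta_kp'/(\alpha_k\lambda_k)$. When two nearby trajectories pass through a cut, their distance is multiplied by $(1-\gamma_kz)/(1-z)$. For bounded $z<1$,
$$\alpha_k\lambda_k\log\frac{1-\gamma_kz}{1-z}\ \ge\ (1-\gamma_k)\theta_k\,p'+c\,p'^2 .$$
Here $(1-\gamma_k)\theta_k$ is the amount removed by the cut. As the buffer stays full, these amounts are removed at the constant rate $\sum_k\lambda_k$. Summed over all cuts, the first term on the right is therefore a multiple of $\int p'\,dt$, which is bounded. Thus the total stretch controls $\int p'^2dt$. The rest of this section makes this precise.

### 5.1 Scales and good flows

We use three parameters $\eta,\kappa,q$, where $q$ is a power of two.

| | $\eta$ | $\kappa$ | $q$ |
|---|---|---|---|
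| Setting A (Theorem 4.1) | $h^{0.7}$ | $h^{1/4}$ | $h^{-0.01}\le q<2h^{-0.01}$ |
| Setting B (Theorem 4.2) | $\max\{1/K,h^{0.4}\}$ | $0$ | $1/\rho\le q<2/\rho$ |

Let $\varepsilon_j=2^j\eta$ and $j_0=2\log_2q$, and let $n$ be the largest integer with $\varepsilon_n\le\eta^{0.9}$. Let $T$ be the smallest multiple of $\eta$ with $T\ge q\log(1/\eta)$, and put $T_0=\Lambda(6\Lambda+2)$.

We may assume that $q$ exceeds any given constant. In Setting A this is a choice of $h_0$. In Setting B the theorem is otherwise trivial, since $\Delta\le C$ by Lemmas 3.2(ii) and 5.1(i). In both settings we then have
$$\eta\ge\max\{h,1/K\},\qquad\kappa\varepsilon_n\le\eta,\qquad\kappa+\varepsilon_n\le1/q,\qquad j_0\le n/2 .$$

We run the index policy on $[-T_0,T]$. From now on $X_k(t)$ is the window after any arrival and before any cut at time $t$, and $X_k(t+)$ is the window after the cut. Let $A_k(t)$ be the cumulative increase of flow $k$. The flow is *good* if
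$$|A_k(t)-A_k(s)-\lambda_k(t-s)|\le h^{0.49}\sqrt{t-s+h}\quad\text{for all }-T_0\le s<t\le T,\tag{3}$$
and *bad* otherwise. In both settings,
$$h^{0.49}\sqrt{t-s+h}\le\eta+\kappa\lambda_k(t-s).\tag{4}$$
In Setting A this follows from the inequality of arithmetic and geometric means. In Setting B it follows from $T\le C\log^2(1/\eta)$.

**Lemma 5.1.** *(i) There is a constant $x_{\min}>0$ such that the set $\mathcal X$ of feasible states with all windows at least $x_{\min}$ is absorbing, and is reached in finite mean time.*

*(ii) For every state in $\mathcal X$ at time $-T_0$, there is an event $\Omega$ of probability at least $1-\eta$ on which at most $\eta K$ flows are bad and, for all $t\in[0,T]$,*
$$c\le X_k(t)\le C\ \text{ for good }k,\qquad\Big|\sum_{k\text{ good}}X_k(t)-B\Big|\le C\eta K .$$

We work on $\Omega$. Unless stated otherwise, a *cut* now means a cut of a good flow during $[0,T)$. Let $\bar\lambda$ be the sum of the rates of the good flows.

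### 5.2 Level and stretch

For $v\in\eta\mathbb Z\cap[0,T]$, let $p(v)$ be the largest level of a good flow at time $v$, rounded up to a multiple of $\eta$. Extend $p$ to the grid $\eta\mathbb Z$ by $p(0)$ on the left and $p(T)$ on the right. The letters $u,v$ always denote grid points.

Given a *shift* $v_0\in\{0,\eta,\dots,(2^n-1)\eta\}$, the *cells* of scale $j\in\{0,\dots,n\}$ are the intervals $I=[u,u+\varepsilon)$ with $\varepsilon=\varepsilon_j$ and $u\in v_0+\varepsilon\mathbb Z$. The slope of $I$ is $s(I)=(p(u+\varepsilon)-p(u))/\varepsilon$. We write $\langle\cdot\rangle$ for the average over all shifts, and measure the motion of the level by
$$\Psi_j=\Big\langle\sum_{I\text{ of scale }j}\varepsilon_j\,\psi(s(I))\Big\rangle,\qquad\psi(s)=\sqrt{1+s^2}-1 .$$
The chord of the graph of $p$ over $I$ has length $\varepsilon+\varepsilon\psi(s(I))$. Hence $\Psi_j$ is non-increasing in $j$.

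The *label* of flow $k$ is $\xi_k(t)=t-X_k(t)/\lambda_k$. Apart from noise, it is constant between cuts. Define
$$L_k(v)=v-\frac{\theta_k(p(v))}{\lambda_k},\qquad M_k(u)=\max_{v\le u}\,[L_k(v)-\kappa(u-v)],\qquad R_k(u)=(1-\gamma_k)u+\gamma_kM_k(u).$$
For a cell $I=[u,u+\varepsilon)$, let $m_k(I)=M_k(u+\varepsilon)-M_k(u)+\kappa\varepsilon\ge0$, and define the intervals
$$M_k(I)=[M_k(u),M_k(u)+m_k(I)],\qquad R_k(I)=[R_k(u),R_k(u+\varepsilon)].$$
The intervals $R_k(I)$ of one scale have disjoint interiors, and
$$|R_k(I)|=(1-\gamma_k-\gamma_k\kappa)\varepsilon+\gamma_km_k(I)\ge c\varepsilon.\tag{5}$$

**Lemma 5.2.** *The following hold on $\Omega$.*

*(a) $|p|\le C$, and $p(v')-p(v)\le C(v'-v)$ for $v<v'$. Hence the total variation of $p$, and every $\Psi_j$, is at most $CT$.*

*(b) A cut during $[v,v')$ occurs at a level between $p(v')-C(v'-v)$ and $p(v)+C(v'-v)$.*

*(c) Any time interval of length $\tau\ge\eta$ contains at most $CK\tau$ cuts. For a cell $I\subset[0,T]$ of length $\varepsilon$,*
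$$\sum_{\text{cuts }(k,t):\ t\in I}(1-\gamma_k)X_k(t)=\bar\lambda\varepsilon+O(\eta K).$$

*(d) If flow $k$ is cut at $t\in I$, then $\xi_k(t)$ is within $C\eta$ of $M_k(I)$, and $\xi_k(t+)$ is within $C\eta$ of $R_k(I)$.*

*(e) $m_k(I)\le\kappa\varepsilon+\max_{u\le v\le u+\varepsilon}[L_k(v)-L_k(u)]\le C\varepsilon(1+|s(I)|)$.*

Part (d) motivates the definition of the *stretch* of a cell and of the total stretch:
$$G_k(I)=\log\frac{|R_k(I)|}{m_k(I)+2\varepsilon/q},\qquad D_j=\Big\langle\sum_{\text{cuts }(k,t)}\alpha_k\lambda_k\,G_k(I_t)\Big\rangle,$$
where $I_t$ is the cell of scale $j$ that contains $t$.

**Proposition 1.** *There are constants $C_1,C_2$ and $j_1$ such that, on $\Omega$ and for $j_0\le j\le n$,*
$$\Psi_j\le C_1\frac{D_j}K+C_2(\Psi_{j-j_1}-\Psi_j)+\frac1{10}\sum_{i<j}2^{(i-j)/2}\Psi_i+\frac{CT}q .$$

**Proposition 2.** *Let $\delta\ge1/q$. If $\mathbb E[1_\Omega\Psi_n]\le\delta T$ for every starting state in $\mathcal X$, then $\Delta\le C\sqrt\delta$.*

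The propositions are proved in Appendix B. It remains to bound the total stretch.

## 6 Applications: random flows and repeated flows

### 6.1 Random flows

Over one cycle, a Poisson flow accumulates noise of order $\sqrt h$, which is much larger than the cells of Setting A. Its possible trajectories therefore act as neighbours of one another. The level depends on the same noise, but there are few enough possible level paths for a union bound.

**Proposition 3.** *In Setting A, $\mathbb E[1_\Omega D_j]\le CKT/q$ for $j_0\le j\le n$.*

*Proof of Theorem 4.1.* Let $a_j=\mathbb E[1_\Omega\Psi_j]/T$. By Lemma 5.2(a), $a_j\le C_0$ for a constant $C_0$. Propositions 1 and 3 give, for $j_0\le j\le n$,
$$(1+C_2)a_j\le C_2a_{j-j_1}+\frac1{10}\sum_{i<j}2^{(i-j)/2}a_i+\frac{C_3}q .$$
Since $\frac1{10}\sum_{i\ge1}2^{-i/2}<\frac14$, there is a constant $\nu>1$ with
$$C_2\nu^{j_1}+\frac1{10}\sum_{i\ge1}(\nu/\sqrt2)^i\le1+C_2 .$$
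The bound $a_j\le C_0\nu^{j_0-j}+2C_3/q$ is trivial for $j\le j_0$, and follows by induction for all $j\le n$. As $n-j_0\ge c\log(1/h)$, we obtain $a_n\le Ch^c$. Proposition 2 completes the proof. ∎

### 6.2 Repeated flows

When many flows have the same parameters, they are actual neighbours. Stretching at one scale must then be paid for by entropy at finer scales, and the total available is of order $1+H$ per cut.

**Proposition 4.** *In Setting B, on $\Omega$,*
$$\sum_{j=j_0}^nD_j\le CKT\big((1+H)j_0+n/q\big).$$

*Proof of Theorem 4.2.* Sum Proposition 1 over $j_0\le j\le n$. The differences $\Psi_{j-j_1}-\Psi_j$ add up to at most $CT$. The double sum contributes at most $\frac14\sum_{j=j_0}^n\Psi_j+Cj_0T$. By Proposition 4 and the monotonicity of $\Psi_j$,
$$\Psi_n\le CT\Big(\frac{(1+H)j_0}n+\frac1q\Big)\le CT\rho\log(1/\rho).$$
Proposition 2 completes the proof. ∎

## 7 Conclusions and future research

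Whittle's index policy is asymptotically optimal for arbitrarily heterogeneous Markovian AIMD flows, in the regime of many flows and large windows. For deterministic flows, the guarantee holds exactly when the class entropy is $o(\log K)$. The fluid model can thus predict a failure that the packet model, in the regime of Theorem 4.1, does not have.

For fixed $h$, Theorem 4.1 bounds $\limsup_K\Delta$ by $Ch^c$. We have not shown that this limit is zero, and we have not determined the best exponent. Nonlinear window growth also remains open, since our cancellation uses the fact that the total growth rate is constant.

## Appendix A. Proof of Lemmas

We omit the subscript $k$ when only one flow or one class is involved.

### A.1 Proof of Lemma 3.2

(i) Let $W$ range over a compact subset of $(0,\infty)$. Write $F=F(\cdot,W)$ and $F^h=F^h(\cdot,W)$, and let $\theta^\circ$ maximize $F$. By (2), $F$ is strictly concave, and $F(\theta^\circ)-F(\theta)$ is of exact order $(\theta-\theta^\circ)^2$ on compact sets.

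For $\theta\le\theta^\circ/2$ we have $U(\gamma\theta)\le F(\theta)+W\theta\le F(\theta^\circ)-c+W\theta$. Therefore
$$U(y)\le F(\theta^\circ)-c\quad\text{for all }y\text{ below a positive constant}.\tag{6}$$
Moreover $F^h(\theta)\le U(\theta)-W\theta/2$ for all $\theta$, and $F^h=F+O(h)$ near $\theta^\circ$. So the maximizers of $F^h$ lie in a fixed compact subset of $(0,\infty)$.

On that set, let $a$ be the fractional part of $\gamma\theta/h$. The midpoint rule gives $F^h(\theta)=F_a(\theta)+O(h^2)$, where $F_a(\theta)$ is the average of $U(y+h)-Wy$ over $[\gamma\theta-ah-h/2,\ \theta-h/2]$. For fixed $a$ we have $F_a'=F'+O(h)$.

Let $\theta$ maximize $F^h$, and put $d=|\theta-\theta^\circ|$. Since $\gamma$ has denominator at most $\Lambda$, some threshold $\theta'$ within $\Lambda h$ of $\theta^\circ$ has the same value of $a$ as $\theta$. Then
$$0\le F^h(\theta)-F^h(\theta')\le-cd^2+Chd+Ch^2,$$
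so $d=O(h)$. Inverting the monotone maps from prices to thresholds gives (i).

(ii) Let $\omega(x)=U(x)-W^*x-g$. Then
$$\int_{\gamma x}^x\omega(y)\,dy=(1-\gamma)x\,[F(x,W^*)-g]\le0.\tag{7}$$
By (6) there is a constant $y_0>0$ with $\omega<0$ on $(0,\Lambda y_0]$. Put $\Phi(x)=\lambda^{-1}\int_0^x\omega(y)1_{\{y\ge y_0\}}dy$. Then $\Phi(x)\le\Phi(\gamma x)$ for all $x$. This follows from (7) if $\gamma x\ge y_0$, and from the sign of $\omega$ otherwise.

In the fluid model, $\omega\le\lambda\Phi'$, cuts do not decrease $\Phi(X)$, and $\Phi$ is bounded on $(0,B]$. So $\int_0^t\omega(X)\,ds$ is bounded above.

In the packet model, $\omega$ is Lipschitz on $[y_0,\infty)$, bounded above, and negative on $(0,y_0+h]$. Hence
$$U(x+h)-W^*x-g\le\frac\lambda h[\Phi(x+h)-\Phi(x)]+Ch,\qquad\Phi(x)-\Phi(S(x))\le Ch\,1_{\{x\ge y_0\}} .$$
A cut from $x\ge y_0$ removes at least $c$, so the expected number of such cuts up to time $t$ is at most $C(t+B)$. By Dynkin's formula, the upper long-run average of $\mathbb E[U(X+h)-W^*X-g]$ is at most $Ch$.

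In both models, summing over the flows and using (1) gives (ii). ∎

### A.2 Proof of Lemma 5.1

(i) When a cut is made, some window is at least $B/K$, so the smallest index is at most $C$. By Lemma 3.2(i) and the monotonicity of the index, the window that is cut is at least $c$. The cut therefore removes at least $c$, which restores (1), and leaves at least a constant $x_{\min}$. Windows below $x_{\min}$ are never cut, so they pass $x_{\min}$ in finite mean time.

(ii) If $h=0$, all flows are good and $\Omega$ is the whole space. Let $h>0$. For $s<t$ in $h\mathbb Z$, Bernstein's inequality shows that the left side of (3) exceeds $\frac14h^{0.49}\sqrt{t-s}$ with probability at most $2\exp(-ch^{-0.01})$. A union bound and the monotonicity of $A_k$ show that a flow is bad with probability at most $h^{10}$. Let
$$\Omega=\Big\{\sum_{k\text{ bad}}\big(1+X_k(-T_0)+A_k(T)-A_k(-T_0)\big)\le\eta K\Big\}.$$
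By Cauchy–Schwarz, the sum has mean at most $CKTh^5\le Kh^2$. Hence $\mathbb P(\Omega^c)\le h^2/\eta\le\eta$.

Work on $\Omega$ and fix $t\in[0,T]$. During $(t-T_0,t]$, each good flow gains at least $6\Lambda+1$ and at most $Y=\Lambda T_0+1$. The good flows gain more than $3B$ in total, so more than $2B$ is removed from them. At most $B/Y$ of them begin this interval with a window of $Y$ or more, and these can lose at most $2B$ together.

Some other good flow is therefore cut, with a window of at most $2Y$. At that moment it has the smallest index, so all windows are at most $C$. The good windows then remain at most $C$ until time $t$.

The free space at time $t$ is at most the amount removed by the latest cut. This is at most $C$ for a good flow and at most $\eta K$ for a bad one. The bad flows hold at most $\eta K$ in total, and $\eta K\ge1$. The last claim follows. ∎

We record two consequences on $[0,T]$. A good flow is cut at most $C\tau$ times in any interval of length $\tau\ge1$, and it never goes longer than $C$ without a cut.

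### A.3 Proof of Lemma 5.2

Cuts only decrease windows. So by (3) and (4), a good flow satisfies
$$X_k(t)\le X_k(s)+(1+\kappa)\lambda_k(t-s)+\eta\qquad(s\le t).\tag{8}$$
The functions $\ell_k$ are bi-Lipschitz on $[c,C]$. This gives (a), and the upper bound in (b). By Lemma 3.2(i), the level of a flow that is cut is at least that of every other good flow, less $Ch$. Applying (8) to those flows, from the time of the cut to $\min\{v',T\}$, gives the lower bound in (b).

For (c), the amount removed during $I$ is the total gain minus the change in the total window. By (4) and Lemma 5.1 it equals $\bar\lambda\varepsilon+O(\eta K)$. Each cut removes $(1-\gamma_k)X_k(t)+O(h)\ge c$. Both claims follow, the first by covering with cells of scale $0$.

For (d), inequality (8) gives $\xi(t)\ge L(v)-\kappa(t-v)-C\eta$ for every $v\le t$, where for $v<0$ we use $L(v)\le L(0)$. So $\xi(t)\ge M(u)-C\eta$. Let $v'$ be the first grid point after $t$. By (b), $X(t)\ge\theta(p(v'))-C\eta$, so
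$$\xi(t)\le L(v')+C\eta\le M(u+\varepsilon)+C\eta .$$
The second claim follows from $\xi(t+)=(1-\gamma)t+\gamma\xi(t)+O(h)$.

The first inequality in (e) follows from the definition of $M$ and from $M(u)\ge L(u)$. The second follows from $p(v)\ge p(u+\varepsilon)-C\varepsilon$. ∎

## Appendix B. Proof of Propositions

Sums over cells run over the cells that meet $[0,T)$.

### B.1 Proof of Proposition 1

**Step 1: an elementary inequality.** Let $\Gamma(y)=\log(\gamma+(1-\gamma)/y)$. This function is decreasing, with $\Gamma(1)=0$, $\Gamma'(1)=-(1-\gamma)$ and $\Gamma(0+)=\infty$. Also $\Gamma''\ge c$ on bounded subsets of $(0,\infty)$. Consequently, for bounded $z$ and bounded $e>0$,
$$\Gamma\big((1-z)^++e\big)\ge(1-\gamma)z+cz^2-Ce.\tag{9}$$
For $z\le1$ this is Taylor's formula. For $z>1$ it follows from $\Gamma(0+)=\infty$, by taking $C$ large. By (5),
$$G_k(I)\ge\Gamma\big(m_k(I)/\varepsilon+2/q\big)-C/q\ge-C.\tag{10}$$

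**Step 2: one cell.** Fix a shift. Let $I=[u,u')\subset[0,T]$ be a cell of scale $j$, with length $\varepsilon$ and slope $s$. Let $D(I)$ be the sum of $\alpha_k\lambda_kG_k(I)$ over its cuts.

By (10) and Lemma 5.2(c), $D(I)\ge-CK\varepsilon$. Since $\bar\lambda\ge cK$, there is a constant $s_0$ such that
$$D(I)\ge\bar\lambda\varepsilon s+cK\varepsilon\psi(s)\qquad\text{if }s<-s_0 .$$
By Lemma 5.2(a), we may take $s_0$ so large that all other cells have $|s|\le s_0$. Call these cells *moderate*. For a moderate cell put
$$z_k=\frac{\theta_k(p(u))\,s}{\alpha_k\lambda_k},\qquad d(I)=\frac1\varepsilon\max_k\Big(\max_{u\le v\le u'}L_k(v)-\max\{L_k(u),L_k(u')\}\Big).$$
By Lemma 5.2(a), $L_k(v)-L_k(u')\le C(u'-v)$, so $0\le d(I)\le C$.

Since $\theta_k'=\theta_k/\alpha_k$, we have $L_k(u')-L_k(u)=\varepsilon(1-z_k+O(\varepsilon))$. Lemma 5.2(e) now gives $m_k(I)/\varepsilon\le(1-z_k)^++d(I)+C/q$. By Lemma 5.2(b), a cut in $I$ has $X_k(t)=\theta_k(p(u))+O(\varepsilon)$. So (9) and (10) yield
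$$\alpha_k\lambda_kG_k(I)\ge(1-\gamma_k)X_k(t)\,s+cs^2-C\big(d(I)+1/q\big).$$
Sum over the cuts in $I$ and apply Lemma 5.2(c). Since $\eta\le\varepsilon/q^2$, the number of cuts lies between $cK\varepsilon$ and $CK\varepsilon$, and
$$D(I)\ge\bar\lambda\varepsilon s+cK\varepsilon\psi(s)-CK\varepsilon\big(d(I)+1/q\big).$$

Now sum over the cells. The terms $\bar\lambda\varepsilon s$ telescope to $O(K)$. The two cells that may straddle $0$ and $T$ cause an error $O(K)$. Averaging over shifts, we obtain, for a fixed constant $C'$,
$$\Psi_j\le C'\frac{D_j}K+C\Big\langle\sum_{I\text{ moderate}}\varepsilon\,d(I)\Big\rangle+\frac{CT}q.\tag{11}$$

**Step 3: the term $d(I)$.** Let $\varepsilon\,e(I)$ be the largest vertical distance between $p$ and its chord over $I$. Choose a constant $\sigma>0$ such that, on the range of $p$ and for all $k$ and $\tau>0$, the inequality $\theta_k(p_2)-\theta_k(p_1)>\lambda_k\tau$ implies $p_2-p_1\ge\sigma\tau$. Let $e_0>0$ be small. The constants $c,C$ below do not depend on $e_0$. We distinguish three kinds of moderate cell.

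*Cells with $e(I)\ge e_0$.* By Lemma 5.2(a), restricting the maximum in $e(I)$ to endpoints of cells of scale $j-j_1$ changes $e(I)$ by at most $C2^{-j_1}$. Choose $j_1=j_1(e_0)$ so that this is at most $e_0/2$. As $q$ is large, $j_1\le j_0$.

The polygon of scale $j-j_1$ over $I$ then has a vertex at distance at least $ce_0\varepsilon$ from the line of the chord. The chord has length at most $C\varepsilon$, so the polygon is longer than the chord by at least $ce_0^2\varepsilon$. These cells therefore contribute at most $Ce_0^{-2}(\Psi_{j-j_1}-\Psi_j)$ to the average in (11).

*Cells with $e(I)<e_0$ and $s\ge\sigma/2$.* Each $L_k$ is within $C(e_0+\varepsilon)\varepsilon$ of an affine function on $I$. Hence $d(I)\le Ce_0\psi(s)+C\varepsilon$. These cells contribute at most $Ce_0\Psi_j+CT/q$.

*Cells with $e(I)<e_0$ and $s<\sigma/2$.* Suppose $d(I)>0$. Then $L_k(v)-L_k(u')\ge\varepsilon d(I)>0$ for some $k$ and some $v=u'-\tau$ in $I$. It follows that $\varepsilon d(I)\le C\tau$ and $p(u')-p(v)\ge\sigma\tau$. Comparison with the chord gives $\tau\le2e_0\varepsilon/\sigma$.

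Let $i$ be the largest scale with $\varepsilon_i\le c'\tau$, where $c'$ is a small constant, or let $i=0$ if there is none. The cells $J$ of scale $i$ inside $[v,u')$ cover all but at most $c'\tau$ of that interval. By Lemma 5.2(a), $p$ rises by at least $\sigma\tau/2$ over their union. Convexity of $\psi$ gives
$$\varepsilon d(I)\le C\tau\le C\sum_J\varepsilon_i\psi(s(J)).$$
These cells are among the last $C$ cells of scale $i$ in $I$, and $2^{i-j}\le Ce_0$.

For a uniformly random shift, conditioned on its value modulo $\varepsilon_i$, the position of a given cell of scale $i$ inside its cell of scale $j$ is uniform. The cells of the third kind thus contribute at most
$$C\sum_{i:\ 2^{i-j}\le Ce_0}2^{i-j}\Psi_i\le C\sqrt{e_0}\sum_{i<j}2^{(i-j)/2}\Psi_i .$$

Insert the three bounds into (11), and take $e_0$ to be a sufficiently small constant. ∎

### B.2 Proof of Proposition 2

We may assume $\delta\le1$. Put $\tau=\delta^{-1/4}$ and work on $\Omega$. Choose a shift for which $\sum_I\varepsilon_n\psi(s(I))\le\Psi_n$. Group the cells of scale $n$ inside $[0,T]$ into consecutive blocks with lengths in $[\tau,\tau+1]$. This leaves out a total length of at most $C\tau$.

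For a block $Z$, let $p_Z$ be the value of $p$ at its left endpoint, and put
$$\Psi_Z=\sum_{I\subset Z}\varepsilon_n\psi(s(I)),\qquad V_Z=\sum_{I\subset Z}\varepsilon_n|s(I)| .$$
Since $\psi(s)\ge c\min\{s^2,|s|\}$, Cauchy–Schwarz gives $V_Z\le C(\sqrt{\tau\Psi_Z}+\Psi_Z)$. Hence $\min\{V_Z^2,1\}\le C\tau\Psi_Z$.

By Lemma 5.2(b), every cut in $Z$ occurs at level $p_Z+O(V_Z+1/q)$. Between cuts, a good window stays within $O(1/q)$ of a line of slope $\lambda_k$. Its time average over $Z$ is therefore
$$\frac{1+\gamma_k}2\theta_k(p_Z)+O(V_Z+1/q+1/\tau),$$
where $1/\tau$ accounts for the two incomplete cycles. Sum over the good flows, and compare with Lemma 5.1(ii) and the definition of $W^*$. Since $\theta_k'\ge c$, we get $|p_Z+\log W^*|\le C(V_Z+1/q+1/\tau)$. A block contains at most $CK\tau$ cuts, so
$$\sum_{\text{cuts }(k,t)}(X_k(t)-\theta_k^*)^2\le CK\big(\tau^2\Psi_n+T/\tau^2+T/q+\tau\big).\tag{12}$$

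Let $\omega_k$ be as in (7). If a good window moves from $x$ to $x'$ without a cut, the time integral of $\omega_k(X_k)$ over that period is $\lambda_k^{-1}\int_x^{x'}\omega_k+O(1/q)$. Adding over the at most $CT$ such periods gives
$$\int_0^T\omega_k(X_k)\,dt=\frac1{\lambda_k}\sum_{\text{cuts }t\text{ of flow }k}\int_{\gamma_kX_k(t)}^{X_k(t)}\omega_k(y)\,dy+O(T/q).$$
By (7), each integral on the right is at least $-C(X_k(t)-\theta_k^*)^2$.

Sum over the good flows and use (12) and Lemma 5.1(ii). Every flow earns at rate at least $-C$ at all times, and $|V^{REL}|\le CK$. This covers the bad flows, the interval $[-T_0,0]$ and the event $\Omega^c$. The expected reward over $[-T_0,T]$ is thus at least
$$(T+T_0)V^{REL}-CK\big(\tau^2\delta T+T/\tau^2+T/q+\tau\big)\ge(T+T_0)\big(V^{REL}-CK\sqrt\delta\big).$$
Applying this to successive intervals, with Lemma 5.1(i), gives $V^{WI}\ge V^{REL}-CK\sqrt\delta$. Lemma 3.2(ii) completes the proof. ∎

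### B.3 Proof of Proposition 3

Fix a shift and a scale $j$, and put $\varepsilon=\varepsilon_j$ and $\tau_0=h^{0.1}$. Note that $q^2\eta\le\varepsilon\le h^{0.63}$.

Let $\mathcal P$ be the set of all $\eta\mathbb Z$-valued functions on the grid that are constant to the left of $0$ and to the right of $T$, and that satisfy the inequalities of Lemma 5.2(a). Then
$$\log|\mathcal P|\le C(T/\eta)\log(1/\eta).\tag{13}$$
In Steps 1 and 2 we fix a flow and a deterministic path $\pi\in\mathcal P$. The quantities $M$, $R$, $m$ and $G$ are computed from $\pi$ in place of $p$. Put
$$r(I)=\min\{|R(I)|,q\varepsilon\},\qquad\tilde G(I)=\log\frac{r(I)}{m(I)+2\varepsilon/q}\le2\log q .$$

**Step 1: from one cut to the next.** Let $I$ have right endpoint $u$, and let $I'$ have left endpoint $u'\ge u+\tau_0$. In the absence of cuts, the label at time $u'$ would be
$$\zeta=\xi(u)+(u'-u)-\frac{A(u')-A(u)}\lambda .$$
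Let $E(I,I')$ be the event that
$$\operatorname{dist}(\xi(u),R(I))\le C\eta,\qquad\operatorname{dist}(\zeta,M(I'))\le C\eta,\qquad|\zeta-\xi(u)|\le Ch^{0.49}.$$
By Lemma 5.2(d), (3) and (4), we can choose these constants so that $E(I,I')$ occurs whenever $\Omega$ holds, $p=\pi$, and the flow is good and has consecutive cuts in $I$ and $I'$. If $u'<u+\tau_0$, let $E(I,I')$ be empty.

Let $\mathcal F_u$ be the history of the whole system up to time $u$. We claim that there are deterministic numbers $P(I,I')$, equal to zero when $u'<u+\tau_0$, such that
$$\mathbb P(E(I,I')\mid\mathcal F_u)\le P(I,I'),\qquad\sum_Ir(I)P(I,I')\,e^{\tilde G(I')}\le(1+1/q)\,r(I').\tag{14}$$

We use the local limit theorem (Petrov 1975, Chapter VII). If $N$ is Poisson with mean $a\ge1$, then for all integers $i$,
$$\big|\mathbb P(N=i)-(2\pi a)^{-1/2}e^{-(i-a)^2/(2a)}\big|\le C/a .$$
Let $\varphi_\tau$ be the centred Gaussian density with variance $h\tau/\lambda$. The variable $\zeta-\xi(u)$ is independent of $\mathcal F_u$ and lives on a lattice of spacing $h/\lambda$. It takes each value $z$ with probability at most $(h/\lambda)(\varphi_{u'-u}(z)+C/\tau_0)$.

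Replace each lattice point by an interval of length $h/\lambda$, and recall that $\varepsilon/q\ge q\eta$. After enlarging the constants, the first inequality in (14) holds with
$$P(I,I')=\int_{\operatorname{dist}(y,M(I'))\le\varepsilon/q}f_{I,I'}(y)\,dy,$$
$$f_{I,I'}(y)=1_{\{\operatorname{dist}(y,R(I))\le Ch^{0.49}\}}\Big(\sup_{\operatorname{dist}(z,R(I))\le C\eta}\varphi_{u'-u}(y-z)+\frac C{\tau_0}\Big).$$
The domain of integration has length $m(I')+2\varepsilon/q$. For the second inequality it therefore suffices to show that $\sum_Ir(I)f_{I,I'}(y)\le1+1/q$ for each $y$.

By (5), the cells that contribute to this sum are consecutive, and there are at most $Ch^{0.49}/\varepsilon$ of them. So the terms $C/\tau_0$ contribute at most $Cqh^{0.39}$. The durations $u'-u$ are at least $\tau_0$ and differ by at most $Ch^{0.49}$. Each Gaussian density that occurs is thus at most $(1+Ch^{0.39})\varphi$, where $\varphi$ is the one with the largest variance. We have $\|\varphi\|_\infty\le Ch^{-0.55}$.

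The function $\varphi^+(z)=\sup_{|z'-z|\le C\eta}\varphi(y-z')$ has total variation $2\|\varphi\|_\infty$ and integral at most $1+C\eta\|\varphi\|_\infty$. The intervals $R(I)$ do not overlap, so
$$\sum_Ir(I)\sup_{R(I)}\varphi^+\le\int\varphi^++2q\varepsilon\|\varphi\|_\infty\le1+Ch^{0.07}.$$
For small $h$ the errors add up to less than $1/q$. This proves (14).

**Step 2: a potential.** Define, backwards in time,
$$Q(I)=1+\frac1{1+1/q}\sum_{I'}P(I,I')\,e^{\tilde G(I')}Q(I').$$
Let $\Sigma(t)$ be the sum of $r(I)Q(I)$ over the cells that start at or after $t$. By (14), $\Sigma(t)\le CqT+\Sigma(t+\tau_0)$. Hence $\Sigma\le CqT^2/\tau_0$. Since $r(I)\ge c\varepsilon$,
$$0\le\log Q(I)\le C\log(1/\eta).\tag{15}$$

**Step 3: all flows and all paths.** For each flow $k$, good or bad, let $Y_k(I,\pi)=1$ if the flow is not cut during $I\cap[0,T)$. Otherwise let
$$Y_k(I,\pi)=\frac1{1+1/q}\Big(\frac1q+\frac{\sum_{I'}1_{E_k(I,I')}\,e^{\tilde G_k(I')}Q_k(I')}{(1+1/q)\,Q_k(I)}\Big).$$
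Given $\mathcal F_u$, where $u$ is the right endpoint of $I$, this variable depends only on the later arrivals of flow $k$. Its conditional mean is at most one.

As $\alpha_k\lambda_k\le\Lambda^2$, conditional independence and Jensen's inequality show that
$$Z(I,\pi)=\prod_kY_k(I,\pi)^{\alpha_k\lambda_k/\Lambda^2}$$
has mean at most one. Consequently
$$\mathbb E[1_\Omega\log Z(I,p)]\le\mathbb E\log\Big(1+\sum_{\pi\in\mathcal P}Z(I,\pi)\Big)\le\log(1+|\mathcal P|).$$
There are at most $CT/(q^2\eta)$ cells. By (13), $\eta=h^{0.7}$ and $K\ge h^{-3/2}$,
$$\mathbb E\Big[1_\Omega\sum_I\log Z(I,p)\Big]\le\frac{CT\log^2(1/\eta)}{q\,\eta^2}\le\frac{CKT}q.\tag{16}$$

**Step 4: telescoping.** Work on $\Omega$ with $\pi=p$. Call a cut *regular* if the next cut of the same flow occurs before $T$ and at least $2\tau_0$ later. We first count the other cuts. At most $K$ of them are last cuts.

Suppose a flow is cut twice within time $2\tau_0$. Then its level at the second cut is lower than at the first by at least $c$. Divide time into grid intervals of a common length in $[2\tau_0,3\tau_0]$. By Lemma 5.2(b), $p$ drops by at least $c$ across the interval containing the first cut together with the next interval. By Lemma 5.2(a) this happens for at most $CT$ intervals, and each contains at most $CK\tau_0$ cuts. So the number of irregular cuts is
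$$N_0\le K+CKT\tau_0 .$$

Distinct regular cuts correspond to distinct pairs $(k,I)$. If a regular cut lies in $I$ and its successor lies in $I'$, then $E_k(I,I')$ occurs, and
$$\log Y_k(I,p)\ge\tilde G_k(I')+\log Q_k(I')-\log Q_k(I)-2/q .$$
At most $N_0+C\eta KT/\varepsilon$ other pairs have $Y_k\ne1$, the second term counting the bad flows. For these pairs $\log Y_k\ge-\log(q+1)$.

The terms $\log Q_k$ telescope along each run of regular cuts. There are at most $N_0$ runs, and exactly $N_0$ cuts are not successors of regular cuts. By (15), and since $\eta/\varepsilon\le q^{-2}$,
$$\sum_{\text{cuts }(k,t)}\alpha_k\lambda_k\tilde G_k(I_t)\le\Lambda^2\sum_I\log Z(I,p)+CN_0\log(1/\eta)+\frac{CKT}q .$$
Here $N_0\log(1/\eta)\le CKT/q$.

Finally, by (5) and Lemma 5.2(e),
$$G_k(I)-\tilde G_k(I)\le\frac{|R_k(I)|}{q\varepsilon}\le\frac{C(1+|s(I)|)}q .$$
By Lemma 5.2(a) and (c), the sum of these differences over all cuts is at most $CKT/q$. Take expectations, apply (16) and average over the shifts. ∎

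### B.4 Proof of Proposition 4

Fix a shift and a class $i$. Its flows share the functions $M$, $R$, $m$ and $G$. Let $\mu(I)$ be the number of its cuts in $I$, and let $\mu\le CK_iT$ be the total number. Define
$$\mathcal E_j=\sum_{I\text{ of scale }j}\mu(I)\log\frac{\mu(I)}{|R(I)|},$$
with $0\log0=0$. We have $\mu(I)/|R(I)|\le CK$ by Lemma 5.2(c) and (5). We also have $\sum_I|R(I)|\le CT$. With the log-sum inequality, these give
$$\mu\log\frac\mu{CT}\le\mathcal E_j\le\mu\log(CK)\qquad(0\le j\le n).\tag{17}$$

Fix $j\ge j_0$ and put $b=\varepsilon_j/q$, so that $\eta/b\le1/q$. Consider the function
$$f(y)=\sum_{I\text{ of scale }j}\frac{\mu(I)}{m(I)+2b}\,e^{-\operatorname{dist}(y,M(I))/b}+\frac{K_i}{2T}e^{-|y|/T}.$$
Its integral is $\mu+K_i$, and $\log f$ is Lipschitz with constant $1/b$. All labels lie in $[-C,T]$, where $cK_i/T\le f\le CK_iT/\eta$.

In what follows, $t$ runs over the cuts of the class, and $\xi$ is the label of the flow that is cut. By Lemma 5.2(d),
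$$\sum_I\mu(I)G(I)+\mathcal E_j=\sum_I\mu(I)\log\frac{\mu(I)}{m(I)+2b}\le\sum_t\log f(\xi(t))+\frac{C\mu}q .$$

Since $\kappa=0$, (3) and (4) show that the label of a flow just after one cut is within $C\eta$ of its label just before the next. Pairing these labels leaves two unpaired labels per flow, so
$$\sum_t\log f(\xi(t))\le\sum_t\log f(\xi(t+))+\frac{C\mu}q+CK_i\log(1/\eta).$$

Now let $J$ run over the cells of scale $j-j_0$, which have length $b/q$. For a cut in $J$, Lemma 5.2(d) and the Lipschitz bound give
$$\log f(\xi(t+))\le\log\Big(\frac1{|R(J)|}\int_{R(J)}f\Big)+\frac{|R(J)|+C\eta}b .$$
From $\log x\le x-1$ we obtain
$$\sum_{J:\ \mu(J)>0}\mu(J)\log\frac{\int_{R(J)}f}{\mu(J)}\le\int f-\mu=K_i .$$
Combining the last four displays, and using $\log(1/\eta)\le T/q$,
$$\sum_I\mu(I)G(I)\le\mathcal E_{j-j_0}-\mathcal E_j+\frac1b\sum_J\mu(J)|R(J)|+\frac{CK_iT}q.\tag{18}$$

Multiply (18) by $\alpha\lambda$ and sum over the classes. For every class, $|R(J)|\le C(b/q)(1+|s(J)|)$. All classes together have at most $CKb/q$ cuts in $J$. By Lemma 5.2(a), the last two terms of (18) therefore contribute at most $CKT/q$.

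Finally, sum over $j_0\le j\le n$. The differences of entropies telescope. By (17) and $\mu\le CK_iT$, class $i$ contributes at most
$$Cj_0\,\mu\log\frac{CKT}\mu\le Cj_0K_iT\Big(1+\log\frac K{K_i}\Big).$$
These bounds add up to $Cj_0KT(1+H)$. Averaging over the shifts completes the proof. ∎

## Appendix C. A stable suboptimal cycle: Proof of Theorem 4.3

**Cyclic schedules.** Take a set $\mathcal G$ of flows with total rate $\lambda_{\mathcal G}$, and a period $P$. Cut these flows in cyclic order, pausing for time $P\lambda_k/\lambda_{\mathcal G}$ after the cut of flow $k$. There is a periodic trajectory on which window $k$ oscillates between $P\lambda_k$ and $2P\lambda_k$. Flow $k$ then earns $\log(P\lambda_k)+\int_1^2\log y\,dy$ on average.

Each pause restores exactly what the preceding cut removed. So the total window has the same peak value before every cut. Its time average is $\frac32P\lambda_{\mathcal G}$, and a cut removes at most $2P$. Hence
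$$\tfrac32P\lambda_{\mathcal G}\le\text{peak}\le\tfrac32P\lambda_{\mathcal G}+2P.\tag{19}$$

**The system.** Let $K'=\lfloor K/2\rfloor$ and $d=\lfloor\delta K\rfloor$, and put
$$\lambda_k=1+\frac{\min\{(k-K')^+,\,d\}}{8K},\qquad\lambda_{\rm tot}=\sum_k\lambda_k .$$
There are two large classes and $d-1$ singletons, so $H\le\log3+\delta\log K$. Let $B$ be the peak of the cyclic schedule of all flows, in the order $1,\dots,K$, with $P=1$. By (19), $B\in[K,2K]$ for large $K$.

**The index policy follows this schedule.** Consider the moment when flow $k$ is cut, and let flow $l$ come $r$ places later in the cyclic order, where $1\le r<K$. Every pause lasts at least $1/(2K)$, and $\lambda_l-\lambda_k\le r/(8K)$. At that moment,
$$X_l\le2\lambda_l-\frac r{2K}\le2\lambda_k-\frac r{4K}<X_k .$$
So flow $k$ has the strictly largest window and, by (2), the strictly smallest index.

**Stability.** A cut of flow $k$, followed by the refilling of the buffer, acts on the vector of windows as
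$$x\mapsto x-\frac{x_k}2\mathbf e_k+\frac{x_k}{2\lambda_{\rm tot}}(\lambda_1,\dots,\lambda_K).$$
This map is given by a column-stochastic matrix, so it does not increase $\ell^1$ distances. Every feasible initial state close enough to a peak state of the cycle therefore produces the same order of cuts for ever. Its states at the cuts remain uniformly close to those of the cycle. By shrinking the neighbourhood, its average reward can be made arbitrarily close to that of the cycle.

**A better policy.** Split the flows into $\mathcal G_1=\{1,\dots,K'\}$ and the remaining set $\mathcal G_2$. Let $a_1$ and $a_2$ be their mean rates, and let $a=\lambda_{\rm tot}/K$. Then $a_1=1$. At least half of $\mathcal G_2$ has the largest rate, so $a_2\ge1+\delta/32$ for large $K$.

Run a cyclic schedule in each group, with period $P_i=(1-6/K)\,a/a_i\le2$. By (19), the total window never exceeds
$$\tfrac32(1-6/K)\lambda_{\rm tot}+8\le\tfrac32\lambda_{\rm tot}\le B .$$
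From any initial state, first cut every flow until it lies below this periodic trajectory, and then use the cut times of the schedule. The resulting policy is feasible. It converges to the periodic trajectory, because each cut halves the deficit of the flow concerned.

Its average reward per flow exceeds that of the cycle of the index policy by
$$\log\Big(1-\frac6K\Big)+\log a-\sum_{i=1}^2\frac{|\mathcal G_i|}K\log a_i\ \ge\ c\,(a_2-a_1)^2-\frac CK,$$
by strong concavity of the logarithm on $[1,2]$. For large $K$ this is at least $c\delta^2$. ∎
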